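# Growth of the Price of Anarchy with Demand in Networks with Heterogeneous Latency Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selfish routing of $k$ commodities whose delays depend on the flows of the individual commodities. Fix a finite set of *road types*, each a $k$-tuple of polynomials with nonnegative coefficients. Every edge carries a nonnegative multiple of a road type, plus nonnegative constants that may depend on the commodity. We ask how the price of anarchy, in the worst case over all such networks, grows with an upper bound $r$ on the integer demands.

For non-atomic flows it is either infinite for all large $r$, or $\Theta(r^\kappa)$ for a rational number $\kappa$. The exponent depends only on which monomials occur, and it is the value of a stochastic game played on those monomials. It is zero exactly when, for each road type, all vertices of the Newton polytope of the total delay lie on the coordinate axes. Comparing $\kappa$ with a given rational is in NP ∩ coNP, and is at least as hard as solving simple stochastic games, even for quadratic delays. With positive free-flow times, $\kappa$ can be computed in time polynomial in the input length and the degree.

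For atomic flows and rational coefficients, it is decidable whether the price of anarchy is bounded. However, for any integer $h\ge2$, no algorithm can distinguish growth $O(r^{1/h})$ from growth $\Omega(r^h)$.

## 1 Introduction

Cars and trucks that share a road delay one another in different ways, as do packets of different classes that share a link. The delay is then a function of several flows, and their sum does not determine it. When users choose their own routes, the resulting loss is measured by the *price of anarchy* (PoA), the largest ratio between the total delay of a Nash equilibrium and that of an optimal flow.

For polynomial delays of the aggregate flow, with nonnegative coefficients, this ratio is bounded in terms of the degree alone [3, 16, 17]. Kapoor and Shin [9] found that heterogeneous polynomials behave in at least three ways.

- The PoA is bounded for *$\theta$-complete* polynomials. These are homogeneous of degree $\theta$, apart from a constant, and contain every pure power $f_i^\theta$.
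- On two links with delays of the form $f_1^\theta+f_2$ and $f_1+f_2^\theta$, the PoA is $\Omega(r^{\theta-1})$ at demand $r$.
- On two links with delays $f_1f_2+f_2^2$ and $f_1f_2+f_1^2$, it is infinite.

These examples suggest a question that does not arise for aggregate polynomials. *Can the growth of the price of anarchy with demand be read off from the delay polynomials?*

For non-atomic flows it can, for every finite set of polynomials. The rate is not found by taking the worst road type on its own. One commodity may be displaced by a second, which is displaced by a third on another kind of road, and these losses compound. A stochastic game accounts for the compounding exactly. For atomic flows the rate cannot be computed, although boundedness can be decided.

**Previous Work:** Multiclass routing goes back to Dafermos [8]. Chau and Sim [5] and Perakis [14] bound the PoA of nonseparable delays under symmetry or monotonicity assumptions on the delay operator. We make neither assumption. Lazar, Coogan and Pedarsani [10, 11] give bounds for mixed-autonomy traffic in terms of a degree of asymmetry, and show that the PoA is unbounded without one.

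Dependence on demand has been studied for aggregate delays in a fixed network. There, the PoA of polynomial delays tends to one in heavy traffic [6]. See [21] for atomic games and [20] for regularity in the demand vector.

The closest work is [9], whose model we use. To our knowledge, neither a characterization of the heterogeneous polynomials with bounded PoA nor a general growth rate was known.

Several tools below are borrowed. Applying Hölder's inequality to the equilibrium condition follows [3, 9]. Dominating a monomial by a convex combination of others is classical [15]. The linear program of Section 3 follows the primal-dual method of [4, 13]. Inequalities between orders of magnitude are known to lead to mean payoff and stochastic games in tropical geometry [1, 2].

**Motivation.** *Transportation Networks.* Delay curves fitted to different vehicle classes need not have the same degree, so they need not be $\theta$-complete. The exponent $\kappa$ measures what this mismatch can cost as traffic grows.

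*Computer Networks.* Polynomial approximations of priority queues, proposed in [9], have terms of several degrees and omit some variables altogether. Our criterion applies to such polynomials directly.

### 1.1 Model and Definitions

Let $K=\{1,\dots,k\}$ be the set of commodities. For $m\in\mathbb Z_{\ge0}^k$, write $f^m=\prod_j f_j^{m_j}$ and $|m|=\sum_j m_j$. The $j$th unit vector is $\mathbf e_j$. Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise.

A *road type* is a tuple $\Phi=(\Phi^1,\dots,\Phi^k)$ of polynomials in $f_1,\dots,f_k$ with nonnegative coefficients. The zero polynomial is allowed. The set of exponent vectors that occur in $\Phi^i$ is $\operatorname{supp}\Phi^i$. A road type is *decomposable* if $\Phi^1=\dots=\Phi^k$. It has *positive free-flow times* if every $\Phi^i$ has a nonzero constant term.

Throughout, $\mathcal C$ is a finite nonempty set of road types of degree at most $\theta$. Fix $g\ge1$ such that every nonzero coefficient in $\mathcal C$ is at least $1/g$ and all coefficients in $\mathcal C$ sum to at most $g$. Put
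$$M=2^{\theta+2}kg^2 .$$

A *network over $\mathcal C$* is a directed multigraph in which each edge $e$ has a road type $\Phi\in\mathcal C$, a length $\ell_e\ge0$ and constants $c_i(e)\ge0$. Commodity $i$ routes a positive integer demand $r_i$ from $s_i$ to $t_i$ along simple paths. If $f(e)=(f_1(e),\dots,f_k(e))$ is the flow on $e$, then the delay of commodity $i$ on $e$ is
$$\Phi^i_e(f(e))=\ell_e\,\Phi^i(f(e))+c_i(e).$$
The cost of commodity $i$ is $U_i(f)=\sum_e f_i(e)\Phi_e^i(f(e))$, and the social cost is $C(f)=\sum_iU_i(f)$.

A *non-atomic* flow may split each demand among paths. It is a Nash equilibrium if each commodity uses only paths of least delay. An *atomic* flow uses one path for each commodity. It is a Nash equilibrium if no commodity can lower its cost by changing its path.

Let $\mathrm{PoA}_{\mathcal C}(r)$ be the supremum of $C(f)/C(\hat f)$ over all networks over $\mathcal C$, all demands $r_i\le r$, all non-atomic equilibria $f$ and all feasible flows $\hat f$. Here $r$ is an integer, $0/0=1$, and a positive number divided by $0$ is $\infty$. Define $\mathrm{PoA}^{\rm at}_{\mathcal C}(r)$ in the same way for atomic flows.

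Our constructions use *private edges*. A private edge of commodity $i$ has length zero. Its constant for $i$ is zero unless stated otherwise. Its constants for the other commodities are so large that they never wish to use it. The remaining edges of a construction are called *links*, and each link has its own two endpoints unless stated otherwise.

### 1.2 Results

**Results for Non-atomic Network Flows:**

- We define the *degree game* of $\mathcal C$, whose value $\kappa$ depends only on the supports. If $\kappa<\infty$, then $\kappa$ is rational and $\mathrm{PoA}_{\mathcal C}(r)=\Theta(r^\kappa)$, with explicit constants. Otherwise $\mathrm{PoA}_{\mathcal C}(r)=\infty$ for $r>M$ (Theorem 2.6). The networks in the lower bound depend on $r$ and use commodity-specific constants.
- The PoA is bounded if and only if, for every $\Phi\in\mathcal C$, all vertices of the Newton polytope of $\sum_if_i\Phi^i$ lie on the axes (Theorem 2.8). This criterion remains valid if commodity-specific constants are disallowed. It shows that $\theta$-completeness is not necessary, contrary to a remark in [9].
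- Deciding whether $\kappa\ge t$ is in NP ∩ coNP. With positive free-flow times, $\kappa\le\theta$, and $\kappa$ is computable in time polynomial in the input length and $\theta$ (Theorem 2.10). Without that assumption, quadratic delays can encode any simple stochastic game, and can make $\kappa$ finite but exponential in $k$ (Theorem 2.11).

| Road types ($\theta\ge2$) | Bound in [9] | $\mathrm{PoA}_{\mathcal C}(r)$ |
|---|---|---|
| $\theta$-complete | $O(1)$ | $\Theta(1)$ |
| $1+f_1f_2+f_1^3+f_2^3$ | none | $\Theta(1)$ |
| $1+f_1^\theta+f_2$ | none | $\Theta(r^{2(\theta-1)/(\theta+2)})$ |
| $1+f_1^\theta+f_2$ and $1+f_1+f_2^\theta$ | none | $\Theta(r^{\theta-1})$ |
| $f_1^\theta+f_2$ and $f_1+f_2^\theta$ | $\Omega(r^{\theta-1})$ | $\infty$ for large $r$ |

*Table 1: PoA for non-atomic flows. The last four rows are decomposable, with $k=2$.*

**Results for Atomic Network Flows:**

- The Newton polytope condition is sufficient for a bounded PoA (Theorem 3.1).
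- For rational coefficients, it is decidable whether the PoA is bounded (Theorem 3.4).
- For every $h\ge2$, no algorithm distinguishes $O(r^{1/h})$ from $\Omega(r^h)$, even for two road types with integer coefficients and positive free-flow times (Theorem 3.5). Here $k$ and the degree are part of the input, and the proof uses the integrality of the demands.

### 1.3 Organization of the paper

Section 2 treats non-atomic flows. It introduces the game, proves the growth law, and then turns to boundedness and computation. Section 3 treats atomic flows.

## 2 Part I: The Non-Atomic Case

We use the usual variational inequality separately for each commodity.

**Lemma 2.1.** *If $f$ is a non-atomic equilibrium and $\hat f$ is feasible, then $U_i(f)\le\sum_e\hat f_i(e)\Phi^i_e(f(e))$ for every $i$.*

**Proof:** The left side is $r_i$ times the least delay of an $s_i$-$t_i$ path under $f$. The right side is $r_i$ times an average of the delays of such paths. ∎

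### 2.1 The Degree Game for the Price of Anarchy

The right side of Lemma 2.1 is a sum of terms $\hat f_if^m$. We would like to bound each by a geometric mean of terms $f_jf^n$ from the equilibrium cost and terms $\hat f_i^{\,d+1}$ from the optimal cost. Any degree left over costs a power of $r$. The following game records these choices.

**Definition 1 (Degree game).** The positions are the commodities. At position $i$, the player Max either stops or makes a *move* $(\Phi,m)$, where $\Phi\in\mathcal C$ and $m\in\operatorname{supp}\Phi^i$. The player Min then chooses a *reply*, which consists of

- a weight $p_{j,n}\ge0$ for each $j\in K$ and $n\in\operatorname{supp}\Phi^j$;
- a weight $q_d\ge0$ for each $d\ge0$ with $d\,\mathbf e_i\in\operatorname{supp}\Phi^i$.

The weights must sum to one and satisfy
$$\sum_{j,n}p_{j,n}(n+\mathbf e_j)\le m,\qquad \sum_d q_d(d+1)\le1. \tag{1}$$
Min pays Max the total slack in these $k+1$ inequalities, which is
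$$b=|m|-\sum_{j,n}p_{j,n}|n|-\sum_dq_d\,d .$$
Play continues at position $j$ with probability $p_j=\sum_np_{j,n}$, and ends with probability $q=\sum_dq_d$.

One round of the game is described by the operator
$$T_i(u)=\max\Big\{0,\ \max_{\text{moves at }i}\ \min_{\text{replies}}\ (b+p\cdot u)\Big\},\qquad u\in\mathbb R^k,$$
where $p=(p_1,\dots,p_k)$ and $\min\emptyset=\infty$.

If some move has no reply, set $\kappa=\infty$. Otherwise $T$ is finite, monotone and nonexpansive in the maximum norm. The vector $T^N(0)$ lists the values of the $N$-round game and is nondecreasing in $N$. Set
$$u^*=\lim_{N\to\infty}T^N(0),\qquad \kappa=\max_iu_i^* .$$
If $\kappa<\infty$, then $T(u^*)=u^*$ by continuity.

Since $b$ is at least the slack in the last inequality of (1), every reply satisfies
$$b+(\theta+1)q\ge1. \tag{2}$$
Thus a round that is unlikely to end the game is expensive for Min. This will prevent constant factors from accumulating.

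**Lemma 2.2.** *Let $z\in\mathbb R^k$ satisfy $T(z)\le z$, and put $v=z+\theta+1$. If $w\in\mathbb R^k$ and $\gamma\ge0$ satisfy $w\le T(w)+\gamma$, then $w\le z+\gamma v$. In particular, if $T$ has a fixed point in $\mathbb R^k$, then $\kappa<\infty$ and that fixed point is $u^*$.*

**Proof:** Note that $z\ge0$ and $v\ge1$. For each move at $i$, choose a reply with $b+p\cdot z\le z_i$. By (2),
$$p\cdot v=p\cdot z+(\theta+1)(1-q)\le z_i-b+(\theta+1)(1-q)\le v_i-1. \tag{3}$$
Hence $T(z+\lambda v)\le z+\lambda(v-1)$ for all $\lambda\ge0$.

Take the least $\lambda\ge0$ with $w\le z+\lambda v$. If $\lambda>0$, equality holds in some coordinate $i$. Then $z_i+\lambda v_i\le z_i+\lambda(v_i-1)+\gamma$, so $\lambda\le\gamma$.

Finally, a fixed point bounds every iterate $T^N(0)$ from above. The case $\gamma=0$ shows that any two fixed points are equal. ∎

The value of a move also has a dual description, in which the variables are logarithms of a length and of flows.

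**Lemma 2.3.** *For a move $(\Phi,m)$ at $i$, the minimum of $b+p\cdot u$ over all replies equals the maximum of $s+y+m\cdot x$ over $s,y\in\mathbb R$ and $x\in\mathbb R^k$ subject to*
$$\begin{aligned}
&x\le1,\quad y\le1,\\
&s+x_j+n\cdot x\le u_j&&(j\in K,\ n\in\operatorname{supp}\Phi^j),\\
&s+(d+1)y\le0&&(d\,\mathbf e_i\in\operatorname{supp}\Phi^i).
\end{aligned}\tag{4}$$
*If there is no reply, this linear program is unbounded.*

**Proof:** The program is feasible, since $s$ may be very negative. Assign dual variables $p_{j,n}$ and $q_d$ to the second and third lines. The dual equation for $s$ says that these variables sum to one. The dual equations for $x$ and $y$ say that the dual variables of the first line are the slacks in (1). The dual objective is therefore $b+p\cdot u$, and linear programming duality applies. ∎

### 2.2 Growth of the PoA in $k$-Commodity Non-atomic Networks

#### 2.2.1 A Lower Bound on PoA

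**Lemma 2.4.** *Let $u\in\mathbb R_{\ge0}^k$ satisfy $u\le T(u)$. Then, for all $r\ge M$,*
$$\mathrm{PoA}_{\mathcal C}(r)\ge M^{-\theta-1}(r/M)^{\max_iu_i}.$$

**Proof Outline:** Each commodity receives a block of links that is cheap when it travels there alone. At equilibrium, most of its flow instead passes through the blocks of the other commodities and makes those blocks expensive.

**Proof:** Put $R=r/M\ge1$, give every commodity demand $r$, and let
$$\Delta_j=2kgR^{u_j}/r .$$
Call $i$ *active* if $u_i>0$. For an active $i$, Lemma 2.3 gives a move $(\Phi,m)$ and a solution $(s^i,x^i,y^i)$ of (4) with
$$s^i+y^i+m\cdot x^i\ge u_i. \tag{5}$$
Comparing (5) with the constraint of (4) for $j=i$ and $n=m$ gives $x^i_i\le y^i$.

*Widths and flows.* For an active $i$, set
$$W_{ii}=\lceil R^{1-y^i}\rceil,\qquad Y_i=r/W_{ii},\qquad X^i_i=R^{x^i_i},\qquad \rho_i=r-W_{ii}X_i^i .$$
Since $R^{1-y^i}\ge1$, we have $MR^{y^i}/2\le Y_i\le MR^{y^i}$. Also $W_{ii}X_i^i\le2R\le r/2$, so $\rho_i\ge r/2$. For an inactive $i$, set $\rho_i=r$.

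For an active $i$ and $j\ne i$, set
$$W_{ij}=\lceil\rho_jR^{-x^i_j}\rceil,\qquad X^i_j=\rho_j/W_{ij}.$$
The number being rounded is at least one. Hence, for all $j$,
$$R^{x_j^i}/2\le X^i_j\le R^{x^i_j}. \tag{6}$$

*The network.* For each active $i$, *block $i$* consists of $N_i=\prod_jW_{ij}$ links of the road type $\Phi$ chosen for $i$. Each has length $L_i/N_i$ and zero constants. The number $L_i\le R^{s^i}$ is fixed below.

For every commodity $j$, partition the block into *stages* of $W_{ij}$ links. Using private edges of $j$, place the links of each stage in parallel and the stages in series. Thus different commodities cross the same links in different arrangements.

Commodity $j$ has two routes from its source to its destination.

- Its *first route* crosses block $j$. If $j$ is inactive, this route is instead one private edge of delay $\Delta_j$.
- Its *second route* crosses all blocks $i\ne j$ in series, followed by a private *padding edge*.

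Each link lies in exactly one stage of commodity $j$. So every $s_j$-$t_j$ path that avoids the private edges of other commodities follows one of these routes.

*The equilibrium.* Send $\rho_j$ units of commodity $j$ along its second route and the rest along its first route, splitting evenly in every stage. Every link of block $i$ then carries the vector $X^i$. The delay of commodity $j$ across block $i$ is $(L_i/W_{ij})\Phi^j(X^i)$.

For $j\ne i$, (4) and (6) bound this delay by
$$\frac{L_iX^i_j\Phi^j(X^i)}{\rho_j}\le\frac{2gR^{u_j}}r=\frac{\Delta_j}k .$$
For $j=i$ and $L_i=R^{s^i}$, (5) and (6) give a delay of
$$\frac{R^{s^i}Y_i\Phi^i(X^i)}r\ge\frac{MR^{u_i}}{2^{\theta+1}gr}=\Delta_i .$$
We can therefore choose $L_i\le R^{s^i}$ so that the first route of $i$ has delay exactly $\Delta_i$. We then choose each padding constant so that the second route of $j$ has delay exactly $\Delta_j$. The flow is now an equilibrium, and its cost is $\sum_jr\Delta_j\ge2kgR^{\max_ju_j}$.

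*The comparison flow.* Send each commodity along its first route, again splitting evenly. An active commodity $i$ is alone in its block. By the last line of (4), it pays
$$L_iY_i\Phi^i(Y_i\mathbf e_i)\le gM^{\theta+1}.$$
An inactive commodity pays $2kg\le gM^{\theta+1}$. The total is at most $kgM^{\theta+1}$, and the bound follows. ∎

#### 2.2.2 An Upper Bound on PoA

**Lemma 2.5.** *If $\kappa<\infty$ and $r\ge2$, then $\mathrm{PoA}_{\mathcal C}(r)\le k(2g^2)^{\kappa+\theta+1}r^\kappa$.*

**Proof:** Let $f$ be an equilibrium and $\hat f$ a feasible flow. Let $\hat C$ be any positive number with $\hat C\ge C(\hat f)$, and put
$$w_j=\log_r\max\{1,U_j(f)/\hat C\}.$$
Fix a move $(\Phi,m)$ at $i$ and a reply to it. No commodity has flow above $r$ on any edge. So (1) gives, on every edge,
$$\hat f_if^m\le r^b\prod_{j,n}(f_jf^n)^{p_{j,n}}\prod_d(\hat f_i^{\,d+1})^{q_d}.$$
Multiply by $\ell_e$ and sum over the edges of type $\Phi$. Over these edges, $\sum_e\ell_ef_jf^n\le gU_j(f)$ and $\sum_e\ell_e\hat f_i^{\,d+1}\le g\hat C$. The weights of the reply sum to one, so Hölder's inequality yields
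$$\sum_{e\text{ of type }\Phi}\ell_e\hat f_if^m\le g\,r^b\,\hat C^{\,q}\prod_jU_j(f)^{p_j}\le g\,\hat C\,r^{\,b+p\cdot w}.$$
For the best reply, the right side is at most $g\hat Cr^{T_i(w)}$.

Substitute this into Lemma 2.1. The constants $c_i(e)$ contribute at most $\hat C$, and the coefficients sum to at most $g$. Hence
$$U_i(f)\le\hat C+g^2\hat Cr^{T_i(w)}\le2g^2\hat Cr^{T_i(w)} .$$
Thus $w\le T(w)+\log_r(2g^2)$. Lemma 2.2 with $z=u^*$ gives
$$U_i(f)\le(2g^2)^{\kappa+\theta+1}r^\kappa\hat C .$$
Sum over $i$ and let $\hat C$ decrease to $C(\hat f)$. ∎

Combining the two bounds gives the growth law.

**Theorem 2.6.** *Let $\mathcal C$ be a finite set of road types, and let $\kappa$ be the value of its degree game.*

1. *If $\kappa=\infty$, then $\mathrm{PoA}_{\mathcal C}(r)=\infty$ for all $r>M$.*
2. *If $\kappa<\infty$, then $\kappa$ is rational and, for all $r\ge2$,*
$$M^{-(\kappa+\theta+1)}\,r^\kappa\le\mathrm{PoA}_{\mathcal C}(r)\le M^{\kappa+\theta+1}\,r^\kappa .$$

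**Proof:** Suppose $\kappa=\infty$. Then there are nonnegative vectors $u\le T(u)$ with arbitrarily large maximum. If a move at $i$ has no reply, take multiples of $\mathbf e_i$. Otherwise take the iterates $T^N(0)$. Lemma 2.4 proves the first claim.

Suppose $\kappa<\infty$. The upper bound follows from Lemma 2.5. The lower bound follows from Lemma 2.4 with $u=u^*$ when $r\ge M$, and from $\mathrm{PoA}_{\mathcal C}(r)\ge1$ otherwise.

For rationality, choose at each position a move attaining $T_i(u^*)$ and an optimal reply that is a vertex of the polytope of replies. Where Max stops, use a zero payment and a zero transition row. This gives a rational linear system $u^*=\mathbf b+Pu^*$. By (3), $Pv\le v-1$ for a positive vector $v$, so $P$ has spectral radius below one. Hence $u^*=(I-P)^{-1}\mathbf b$ is rational. Its bit length is polynomial in that of the supports. ∎

**Examples.** Let $k=2$ and $\theta\ge2$. On the decomposable road type $f_1^\theta+f_2$, consider the move $f_2$ at position 1. By (1), any reply has $p_1=0$, $p_2\le1/2$ and $q\le1/(\theta+1)$. These weights cannot sum to one, so $\kappa=\infty$.

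Now add a free-flow time. On the road type $1+f_1^{d_1}+f_2^{d_2}$, consider the move $f_j^{d_j}$ at position $i\ne j$. For $u\ge0$, Lemma 2.3 gives it the value
$$\max_{0\le x,y\le1}\ \min\{d_jx-d_iy,\ u_j+y-x\}.$$
The other moves at $i$ have value at most $u_i$.

For the pair $1+f_1^\theta+f_2$ and $1+f_1+f_2^\theta$, the vector $(\theta-1,\theta-1)$ is a fixed point. The value $\theta-1$ is attained at $x=y=1$, and averaging the two expressions shows that it is not exceeded.

For the single road type $1+f_1^\theta+f_2$, the fixed point is $u_1=(\theta-1)/(\theta+2)$ and $u_2=2u_1$. These values are attained at $(x,y)=(u_1,0)$ and $(x,y)=(3/(\theta+2),1)$, respectively. Averaging in the ratios $1:1$ and $1:\theta$ shows that they are not exceeded. This proves the last three rows of Table 1.

### 2.3 Polynomial Delays with a Bounded Price of Anarchy

The *Newton polytope* of the total delay $\sum_if_i\Phi^i(f)$ is the convex hull of its exponent vectors $m+\mathbf e_i$, where $m\in\operatorname{supp}\Phi^i$. Call $\Phi$ *axial* if every vertex of this polytope lies on a coordinate axis.

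**Lemma 2.7.** *If $\Phi$ is not axial, then the non-atomic PoA is unbounded on networks of identical parallel links with delay $\Phi$.*

**Proof:** Let $\nu$ be a vertex off the axes. Choose $\xi\in\mathbb Z^k$ with $\xi\cdot\nu\ge\xi\cdot\nu'+1$ for every other exponent vector $\nu'$ of the total delay. For a positive integer $t$, put $x_j=t^{\xi_j}$ and $N=t^{\|\xi\|_\infty}$.

Take $kN$ parallel links from a common source to a common destination, with the integer demands $kNx_j$. The even split is an equilibrium of cost at least $kNt^{\xi\cdot\nu}/g$. Giving each commodity $N$ links of its own leaves only pure powers, and costs at most $Ngk^{\theta+1}t^{\xi\cdot\nu-1}$. The ratio is unbounded as $t\to\infty$. ∎

**Theorem 2.8.** *$\mathrm{PoA}_{\mathcal C}(r)$ is bounded in $r$ if and only if every road type in $\mathcal C$ is axial. This can be tested in polynomial time.*

**Proof:** Necessity is Lemma 2.7. Suppose that every road type is axial, and let $(\Phi,m)$ be a move at $i$. There is a convex combination
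$$m+\mathbf e_i=\sum_{j,d}\lambda_{j,d}\,(d+1)\mathbf e_j, \tag{7}$$
taken over pairs with $d\,\mathbf e_j\in\operatorname{supp}\Phi^j$. Set
$$q_d=\frac{\lambda_{i,d}}{m_i+1},\qquad p_{i,d\mathbf e_i}=m_iq_d,\qquad p_{j,d\mathbf e_j}=\lambda_{j,d}\quad(j\ne i).$$
This reply satisfies (1) with equality, so its payment is zero. Hence $T(0)=0$ and $\kappa=0$, and Theorem 2.6 applies.

By Theorem 2.6, boundedness is equivalent to $T(0)=0$. Testing this takes one linear program for each move. ∎

**Corollary 2.9.** *Let $\Phi^1=\dots=\Phi^k=\varphi\ne0$, and let $\theta_-$ and $\theta_+$ be the least and greatest degrees of a monomial of $\varphi$. The non-atomic PoA of this road type is bounded if and only if $\varphi$ contains $f_i^{\theta_-}$ and $f_i^{\theta_+}$ for every $i$.*

**Proof:** Consider the two faces of the Newton polytope on which the degree is $\theta_-+1$ and $\theta_++1$. For every $i$, each face contains a point with positive $i$th coordinate. If $\Phi$ is axial, each face must therefore have a vertex on axis $i$.

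Conversely, the convex hull of the points $(\theta_\pm+1)\mathbf e_i$ contains every nonnegative vector whose coordinate sum lies between $\theta_-+1$ and $\theta_++1$. ∎

In particular, the terms of intermediate degree are unrestricted.

### 2.4 Computing the Exponent

The input in this subsection is the list of supports, with exponents written in binary.

**Theorem 2.10.** *Deciding whether $\kappa\ge t$, for a given rational $t$, is in* NP ∩ coNP. *If all road types have positive free-flow times, then $\kappa\le\theta$, and $\kappa$ is computable in time polynomial in the input length and $\theta$.*

**Proof:** If $\kappa<t$, the certificate is $u^*$. It has polynomial length, and the equation $T(u^*)=u^*$ can be checked by linear programming.

By Lemma 2.2 and the proof of Theorem 2.6, $\kappa\ge t$ holds exactly when some $u\ge0$ satisfies $u\le T(u)$ and $\max_iu_i\ge t$. Guess a coordinate that is at least $t$, the coordinates that are zero, and a move for each remaining coordinate. Conditions (4) and (5) are then linear in $u$ and the vectors $(s^i,x^i,y^i)$, so feasibility can be checked in polynomial time.

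Now assume positive free-flow times. Then $q_0=1$ is a reply to every move, with payment at most $\theta$. Hence $\kappa\le\theta$.

Put $v=u^*+\theta+1$ and let $0\le\lambda\le1$. For a move attaining $T_i(u^*)$ and any reply to it, (2) gives
$$b+p\cdot(u^*-\lambda v)=(1-\lambda)(b+p\cdot u^*)+\lambda\big(b-(\theta+1)(1-q)\big)\ge u_i^*-\lambda(v_i-1).$$
So $T(u^*-\lambda v)\ge u^*-\lambda(v-1)$. This is trivial in the coordinates where Max stops. Since $0\ge u^*-v$ and $v\le2\theta+1$, induction gives
$$0\le u^*-T^N(0)\le\Big(1-\frac1{2\theta+1}\Big)^Nv .$$
Compute the iterates, rounding each to polynomially many bits. The rounding errors at most add up, because $T$ is nonexpansive. After polynomially many steps, continued fractions recover the rational vector $u^*$ exactly. ∎

A *simple stochastic game* is a directed graph with a start vertex, a 0-sink and a 1-sink. Every other vertex has two successors, one of which is chosen by Max, by Min or by a fair coin, according to the kind of the vertex. The value $\operatorname{val}(i)$ is the probability of reaching the 1-sink from $i$ under optimal play. The game is *stopping* if a sink is reached almost surely under all strategies.

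We use two results of Condon [7]. Deciding whether the start vertex has value above $1/2$ reduces in polynomial time to the stopping case. In a stopping game with $n$ vertices, each value is a rational with denominator at most $4^n$.

**Theorem 2.11.** *The following hold for road types of degree at most two.*

1. *For each $k\ge3$, there is a set $\mathcal C$ with $\kappa=3\cdot2^{k-2}-2$.*
2. *Deciding whether a simple stochastic game has value above $1/2$ reduces in polynomial time to deciding whether $\kappa\ge t$.*

**Proof:** *Gates.* For distinct commodities $i,j,l$, consider the following road types. The delays of all other commodities are zero.

| Gate | $\Phi^i$ | $\Phi^j$ | $\Phi^l$ | Value of the move at $i$ |
|---|---|---|---|---|
| step | $f_j^2$ | $f_j$ | $0$ | $1+u_j$ |
| average | $f_jf_l$ | $f_j$ | $f_l$ | $1+(u_j+u_l)/2$ |
| minimum | $f_jf_l$ | $f_j+f_l$ | $f_j+f_l$ | $1+\min\{u_j,u_l\}$ |

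In each case, a reply to the move at $i$ has $q=p_i=0$ and payment $2-1=1$. For the average gate, (1) forces $p_j=p_l=1/2$. For the minimum gate, $f_jf_l$ occurs in both $f_j\Phi^j$ and $f_l\Phi^l$, so Min may choose either successor. This verifies the last column. Two step gates at $i$ give $1+\max\{u_j,u_l\}$.

The gates also create *side moves* at the successors. At $j$, the monomial $f_j$ has value $u_j/2$. In a minimum gate, the monomial $f_l$ at $j$ has value $u_l/2$. The moves at $l$ are symmetric. Side moves do not disturb a nonnegative solution of the gate equations, provided the two successors of each minimum gate have values within a factor two of each other.

*Counters.* Given a commodity $a_0$, add commodities $a_1,\dots,a_N,a'$. Give $a_h$ an average gate with successors $a_{h-1}$ and $a'$. Give $a'$ a step gate with successor $a_N$. With $B=3\cdot2^N$, the gate equations are solved by
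$$u_{a_h}=u_{a_0}+B(1-2^{-h}),\qquad u_{a'}=u_{a_0}+B-2 .$$
If $a_0$ has no gate of its own, taking $u_{a_0}=0$ gives a fixed point of $T$. Lemma 2.2 now proves the first claim, with $N=k-2$.

*The reduction.* Take a stopping game. Subdivide every arc by a vertex with one successor, so that each vertex and its successors are distinct. Let $n$ be the resulting number of vertices. Represent each non-sink vertex by a commodity with the corresponding gates.

Build a counter with $N=4n+3$ and $u_{a_0}=0$. Identify the 0-sink with $a_2$ and the 1-sink with $a_3$. Their values are $3B/4$ and $7B/8$.

The gate equations on the game vertices are now the optimality equations of the stopping game with these terminal payoffs and a reward of one per step. The values of that game solve them [7, 18]. Under any pair of positional strategies, a sink is reached within $n$ steps with probability at least $2^{-n}$. The expected duration is thus at most $n2^n$, so
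$$u_i=\tfrac34B+\tfrac18B\operatorname{val}(i)+\tau_i,\qquad 0\le\tau_i\le n2^n<\tfrac1{16}B\,4^{-n}.$$
All these values lie in $[3B/4,B]$, so the side moves are harmless.

Finally, attach a second counter with the same $N$, based at the start vertex. The resulting vector is a fixed point of $T$, and its largest coordinate is $\kappa=u_{\rm start}+B-2$. A value above $1/2$ is at least $1/2+4^{-n}/2$. So the start vertex has value above $1/2$ exactly when
$$\kappa\ge B-2+\tfrac{13}{16}B+\tfrac1{16}B\,4^{-n}. \qquad ∎$$

## 3 Part II: PoA for Atomic Flows

Lemma 2.4 adjusts the flow on a link by spreading a commodity over many parallel links. An atomic commodity cannot be spread, and so the exact values of the demands matter. Atomic equilibria need not exist [9]. Instances without one do not contribute to the PoA.

### 3.1 Deciding Whether the PoA is Bounded

**Theorem 3.1.** *If every road type in $\mathcal C$ is axial, then $\mathrm{PoA}^{\rm at}_{\mathcal C}(r)\le(2g^2)^{\theta+1}$ for all $r$.*

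**Proof:** Let $f$ be an equilibrium, let $\hat f$ be an atomic flow, and let $\hat C\ge C(\hat f)$ be positive. The cost $U_i(f)$ is at most the cost to $i$ of switching to its path in $\hat f$. Apart from its coefficient, a move $(\Phi,m)$ contributes to this cost the amount
$$\sum_{e\text{ of type }\Phi}\ell_e\,\hat f_i^{\,m_i+1}\prod_{j\ne i}f_j^{m_j}.$$
By (7) and Hölder's inequality, this is at most $g\hat C^{\,q}C(f)^{1-q}$, where $q=\sum_d\lambda_{i,d}\ge1/(\theta+1)$.

Put $x=C(f)/\hat C$, and assume $x\ge1$. Summing over commodities and moves gives
$$x\le1+g^2x^{\theta/(\theta+1)}\le2g^2x^{\theta/(\theta+1)},$$
which proves the bound. ∎

To treat arbitrary road types, we temporarily allow real demands. For $z\in[1,\infty)^k$, let $\pi(z)$ be the atomic PoA over all networks over $\mathcal C$ with demand vector $z$. For $S\subseteq K$, let $z_S$ agree with $z$ on $S$ and vanish elsewhere.

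We represent the constants $c_i(e)$ by $k$ additional road types. The $i$th of these has delay one for commodity $i$ and zero for the others. Introduce a variable $\ell(\Phi,S,\hat S)\ge0$ for each road type $\Phi$ and all $S,\hat S\subseteq K$. Define
$$D_i=\sum_{\Phi,\,S\ni i,\,\hat S}\ell\,\Phi^i(z_S),\qquad
\hat D_i=\sum_{\Phi,\,S,\,\hat S\ni i}\ell\,\Phi^i(z_{\hat S}),\qquad
V_i=\sum_{\Phi,\,S,\,\hat S\ni i}\ell\,\Phi^i(z_{S\cup\{i\}}).$$

**Lemma 3.2.** *Let $B\ge1$. Then $\pi(z)\le B$ if and only if every $\ell\ge0$ with $D\le V$ satisfies $z\cdot D\le B\,z\cdot\hat D$.*

**Proof:** Given an equilibrium $f$ and an atomic flow $\hat f$, let $\ell(\Phi,S,\hat S)$ be the total length of type $\Phi$ used by exactly $S$ in $f$ and exactly $\hat S$ in $\hat f$. Then $D_i$ and $\hat D_i$ are the delays of $i$ in the two flows, and $V_i$ is its delay after switching to its path in $\hat f$. Hence $D\le V$, $C(f)=z\cdot D$ and $C(\hat f)=z\cdot\hat D$.

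Conversely, given $\ell$, create one link for each triple. Using private edges, route $i$ through the links with $i\in S\cap\hat S$, and then offer it two branches. One crosses the links with $i\in S\setminus\hat S$, and the other crosses those with $i\in\hat S\setminus S$. If $D\le V$, the first branches form an equilibrium of cost $z\cdot D$. The second branches have cost $z\cdot\hat D$. ∎

**Lemma 3.3.** *Suppose that $\pi(z)\le B$ and $z\le z'\le(1+\varepsilon)z$, where $B\ge1$ and $(1+\varepsilon)^{\theta+1}\le1+1/(2B)$. Then $\pi(z')\le3B$.*

**Proof:** Put $\beta=1+1/(2B)$, and use primes for quantities evaluated at $z'$. Let $\ell\ge0$ satisfy $D'\le V'$. Then $D\le D'\le V'\le\beta V$, so $D_i\le V_i+D_i/(2B)$.

For each $i$, add $D_i/(2B)$ to the variable of the $i$th additional road type with $S=\emptyset$ and $\hat S=\{i\}$. This raises both $V_i$ and $\hat D_i$ by that amount and leaves $D$ unchanged. Lemma 3.2, applied to the modified vector, gives
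$$z\cdot D\le B\,z\cdot\hat D+\tfrac12\,z\cdot D .$$
Therefore $z'\cdot D'\le\beta\,z\cdot D\le2B\beta\,z\cdot\hat D\le3B\,z'\cdot\hat D'$. ∎

**Theorem 3.4.** *Given a finite set $\mathcal C$ of road types with rational coefficients, it is decidable whether $\sup_r\mathrm{PoA}^{\rm at}_{\mathcal C}(r)<\infty$.*

**Proof:** We must decide whether $\pi$ is bounded on the positive integer vectors. Consider two families of statements.

- For a positive integer $N$, statement $\mathrm{I}_N$ says that $\pi$ is bounded on $Z_N=(\{1,\dots,N\}\cup[N,\infty))^k$.
- For $J\subseteq K$ and positive integers $(\zeta_j)_{j\in J}$, statement $\mathrm{II}_{J,\zeta}$ says that for every real $t\ge1$ there is a real vector $z$ with $z_j=\zeta_j$ on $J$, $z_j\ge t$ off $J$, and $\pi(z)>t$.

By Lemma 3.2, each statement is a first-order sentence over the reals. Each is therefore decidable, by Tarski's theorem [19].

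Suppose that $\pi\le B$ on the integer vectors. Choose $\varepsilon>0$ as in Lemma 3.3 and $N\ge1/\varepsilon$. Every $z'\in Z_N$ satisfies $\lfloor z'\rfloor\le z'\le(1+\varepsilon)\lfloor z'\rfloor$, so $\mathrm I_N$ holds. No statement $\mathrm{II}_{J,\zeta}$ holds, because its witnesses lie in $Z_N$ for large $t$.

Suppose instead that $\pi$ is unbounded on the integer vectors. Then no $\mathrm I_N$ holds. Take a sequence of integer vectors along which $\pi$ tends to infinity or is infinite. Pass to a subsequence in which every coordinate is constant or tends to infinity. This shows that some $\mathrm{II}_{J,\zeta}$ holds.

It remains to enumerate both families until a true statement is found. ∎

### 3.2 The Growth Rate is Undecidable

**Theorem 3.5.** *Fix an integer $h\ge2$. No algorithm distinguishes the sets $\mathcal C$ with $\mathrm{PoA}^{\rm at}_{\mathcal C}(r)=O(r^{1/h})$ from those with $\mathrm{PoA}^{\rm at}_{\mathcal C}(r)=\Omega(r^h)$. This holds even when $\mathcal C$ consists of two road types with integer coefficients and positive free-flow times.*

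**Proof Outline:** Two commodities can keep each other on expensive paths if each harms the other as much as it harms itself. We arrange that this happens only when the demands of some further commodities solve a Diophantine equation.

**Proof:** By Matiyasevich's theorem [12], it is undecidable whether an integer polynomial $F(z_1,\dots,z_n)$ has a root in the nonnegative integers. Write $F^2=Q-P$, where $P$ and $Q$ have nonnegative integer coefficients and positive constant terms. Let $d\ge1$ bound their degrees, and set
$$D=2h^2,\qquad\delta=\frac1{4dh},\qquad E=\frac{D+h+d+1}\delta .$$
The commodities are $A$, $B$ and the *parameter commodities* $1,\dots,n$. Road type $\Psi_B$ is given by
$$\begin{aligned}
\Phi^A&=1+f_A^D+f_B^{D+h}P(f_1,\dots,f_n),\\
\Phi^B&=1+f_B^D+f_B^{D+h}Q(f_1,\dots,f_n),\\
\Phi^j&=1+f_j^E\qquad(1\le j\le n).
\end{aligned}$$
Road type $\Psi_A$ is obtained by exchanging $A$ and $B$.

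**(i) $F$ has a root $z$.** Take one link of each road type, of length one. Using private edges, force each parameter commodity with $z_j>0$ through both links, with demand $z_j$. Every other parameter commodity has demand one and a private edge to its destination. Commodities $A$ and $B$ have demand $r\ge\max_jz_j$, and each chooses one of the two links.

Put $A$ on $\Psi_A$ and $B$ on $\Psi_B$. Each has delay $1+r^D+r^{D+h}Q(z)$, and would have delay $1+r^D+r^{D+h}P(z)$ after switching. Since $P(z)=Q(z)$, this is an equilibrium. Its cost is at least $2r^{D+h+1}$. Exchanging $A$ and $B$ gives cost $2r(1+r^D)+O(1)$. The PoA is therefore $\Omega(r^h)$.

**(ii) $F$ has no root.** Consider any network with demands at most $r$, an equilibrium $f$ and an atomic flow $\hat f$. Write $U_i=U_i(f)$ and $\hat C=C(\hat f)$. The delay of a parameter commodity depends only on its own flow, so $\sum_{j=1}^nU_j\le\hat C$.

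Call an edge *big* if, in $f$, it carries a parameter commodity of demand above $r^\delta$. The big edges have total length at most $\hat Cr^{-\delta E}$. So their polynomial terms add at most
$$r\cdot gr^{D+h+d}\cdot\hat Cr^{-\delta E}=g\hat C$$
to the cost of any path for $A$ or $B$.

Put $W=gr^{d\delta}$. On an edge that is not big, the parameter flows in $f$ form a nonnegative integer vector $z(e)$ with $Q(z(e))\le W$. Since $F(z(e))^2\ge1$,
$$P(z(e))\le Q(z(e))-1\le(1-1/W)\,Q(z(e)). \tag{8}$$

Let $A$ switch to its path in $\hat f$. Consider its constants, together with its terms that do not involve $P$ on edges that are not big. These cost at most $W\hat C$, because $Q\ge1$ also in $\hat f$. As $g\le W$, the equilibrium condition gives
$$U_A\le2W\hat C+X,\qquad X=\sum_e\ell_e\,r_A\,r_B^{D+h}P(z(e)).$$
The sum is over edges of type $\Psi_B$ that are not big, are used by $B$ in $f$, and are used by $A$ in $\hat f$.

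By symmetry, assume $t=r_A/r_B\ge1$. We bound $X$ in two ways, first by (8) and then by the term $f_A^D$ in the cost of $\hat f$:
$$X\le t\,(1-1/W)\,U_B,\qquad X\le Wr^ht^{-D}\hat C. \tag{9}$$
The same argument for $B$ gives
$$U_B\le2W\hat C+U_A/t. \tag{10}$$

If $t\ge r^{1/(2h)}$, the second bound in (9) gives $U_A\le3W\hat C$. Otherwise the first bound in (9), together with (10), gives
$$U_A\le2W(1+t)\hat C+(1-1/W)U_A ,$$
and so $U_A\le4tW^2\hat C$. In both cases $U_A\le4g^2r^{1/h}\hat C$. By (10) and the bound on the parameter commodities, $C(f)=O(r^{1/h})\,\hat C$.

An algorithm that distinguished the two growth rates would therefore decide whether $F$ has a root. ∎

## 4 Conclusion

For non-atomic flows, the monomials of a finite set of heterogeneous delays determine the worst-case price of anarchy up to a constant factor at all large demands. A Newton polytope condition decides whether it is bounded, and the degree game gives its growth otherwise. For atomic flows, boundedness is decidable but the growth rate is not.

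We have not determined the exponent for decomposable networks in which the constants must also be common to all commodities. Theorem 2.8 and the upper bound of Theorem 2.6 apply there, but Lemma 2.4 uses private edges. We also have no bound on the running time of the procedure in Theorem 3.4.

## References

1. M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.* 22, 2012.
2. X. Allamigeon, S. Gaubert and M. Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. *J. Symbolic Comput.* 85, 2018.
3. B. Awerbuch, Y. Azar and A. Epstein. The price of routing unsplittable flow. *STOC*, 2005.
4. V. Bilò. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. *Theory Comput. Syst.* 62, 2018.
5. C. K. Chau and K. M. Sim. The price of anarchy for non-atomic congestion games with symmetric cost maps and elastic demands. *Oper. Res. Lett.* 31, 2003.
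6. R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos and M. Scarsini. When is selfish routing bad? The price of anarchy in light and heavy traffic. arXiv:1703.00927.
7. A. Condon. The complexity of stochastic games. *Inform. Comput.* 96, 1992.
8. S. Dafermos. The traffic assignment problem for multiclass-user transportation networks. *Transportation Sci.* 6, 1972.
9. S. Kapoor and J. Shin. Price of anarchy in networks with heterogeneous latency functions. arXiv:1407.2991.
10. D. Lazar, S. Coogan and R. Pedarsani. The price of anarchy for transportation networks with mixed autonomy. arXiv:1710.07867.
11. D. Lazar, S. Coogan and R. Pedarsani. Routing for traffic networks with mixed autonomy. arXiv:1809.01283.
12. Yu. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11, 1970.
13. U. Nadav and T. Roughgarden. The limits of smoothness: a primal-dual framework for price of anarchy bounds. *WINE*, 2010.
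14. G. Perakis. The "price of anarchy" under nonlinear and asymmetric costs. *Math. Oper. Res.* 32, 2007.
15. B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.* 283, 1989.
16. T. Roughgarden. The price of anarchy is independent of the network topology. *J. Comput. System Sci.* 67, 2003.
17. T. Roughgarden and É. Tardos. How bad is selfish routing? *J. ACM* 49, 2002.
18. L. S. Shapley. Stochastic games. *Proc. Nat. Acad. Sci.* 39, 1953.
19. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
20. J. Wang, H. Shao and T. Wu. Regularity of the price of anarchy in routing games over the multivariate demand space. arXiv:2610.16185.
21. Z. Wu, R. Möhring, C. Ren and D. Xu. A convergence analysis of the price of anarchy in atomic congestion games. arXiv:2007.14769.
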